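# Distributed Newton Methods with the Optimal Global Order of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many communication rounds a peer-to-peer network needs to minimize a strongly convex sum with a Lipschitz Hessian. Zhang, You and Başar gave a global method that squares the error every $n-1$ rounds on an undirected network of $n$ nodes, and a variant with $O(p)$ numbers per message in dimension $p$ that converges superlinearly at an unspecified rate. We determine the optimal rate in both cases. With $B$-bit messages, $\log(1/\epsilon)\le B\le1/\epsilon$, accuracy $\epsilon$ takes
$$\lambda(\mathcal G)\log_2\frac{\log(1/\epsilon)}{\log B}+O(1)$$
rounds on every strongly connected digraph $\mathcal G$, where $\lambda(\mathcal G)$ is the maximum cycle mean of its distance matrix. The upper bound is deterministic and global, the lower bound covers all randomized algorithms, and both extend to time-varying networks. If a message may hold only $O(p)$ numbers at the precision of the current iterate, the error can be squared every $O(D+\sqrt{pD})$ rounds, where $D$ is the diameter. This is optimal on networks of bounded degree. Doubly exponential convergence also holds without identifiers, using linear consensus alone.

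## 1 Introduction

Consider $n\ge2$ nodes that exchange messages with their neighbors in order to solve
$$\operatorname*{minimize}_{x\in\mathbb R^p}\ f(x)\triangleq\sum_{i=1}^nf_i(x),\tag{1}$$
where $f_i$ is known only to node $i$. Zhang, You and Başar (2020) showed that (1) can be solved at a global superlinear rate. Their method DAN floods gradients and Hessians and converges quadratically (their Theorem 2). One iteration takes $n-1$ rounds on an undirected network, and at most $n+D-1$ on a directed network of diameter $D$. Their method DAN-LA sends $O(p)$ real numbers per message and converges superlinearly, without an explicit rate (their Theorem 3). Both use identifiers and a fixed network. The authors leave open whether the conditions that support iterative consensus are enough.

Later work has quantified Hessian compression. Islamov et al. (2021), Safaryan et al. (2022) and C. Liu et al. (2023) prove local superlinear rates with a server, and H. Liu et al. (2022) treat decentralized networks. Bergou et al. (2026) combine a global $O(k^{-2})$ rate with a local $\exp(-\Omega(k^2))$ rate. The centralized BFGS method of Kumada et al. (2026) converges globally and squares the error every $O(p/\log p)$ low-rank updates. These methods use exact real numbers. The quantized Newton method of Alimisis et al. (2021) uses finitely many bits and has a local linear rate. Table 1 gives a summary.

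**Table 1.** Global guarantees of Newton-type methods.

| Method | Time to square the error | Information per step | Network |
|---|---|---|---|
| DAN | $n-1$ or $n+D-1$ rounds | $O(p^2)$ reals | Static |
| DAN-LA | No explicit bound | $O(p)$ reals | Static |
| Bergou et al. (2026) | Bound grows with the accuracy | Compressed reals | Server |
| Kumada et al. (2026) | $O(p/\log p)$ iterations | One curvature pair | Centralized |
| **Theorems 1, 2** | $\lambda(\mathcal G)\le D$ rounds asymptotically, optimal constant | $\log(1/\epsilon)$ bits suffice | Any digraph; time-varying version |
| **Theorems 3, 4** | $O(D+\sqrt{pD})$ rounds, optimal for bounded degree | $O(p)$ numbers at current precision | Any digraph; anonymous version |

Two obstacles stand in the way of an optimal rate. The first is the lack of a suitable lower bound. Arjevani and Shamir (2015) and Scaman et al. (2017) restrict the form of the iterates in their multi-round bounds, while Tsitsiklis and Luo (1987) count bits rather than rounds. The $\log\log(1/\epsilon)$ bound of Arjevani et al. (2019) concerns second-order oracles, and does not apply to a node that knows its whole function. We instead encode a pointer-jumping problem in (1) and place its levels along the slowest causal chain of the network. The resulting bound is matched, up to an additive constant, by a Distributed Variable-precision Newton method (DVN).

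The second obstacle is the size of the Hessian. DVN lowers its precision rather than its rank. It sends every entry with few digits and reuses the result for several steps. The time to square the error then grows only as $\sqrt p$.

Several tools are classical. Hessian reuse goes back to Shamanskii (1967); see also Doikov et al. (2023). Pairing a coarse matrix with accurate residuals is iterative refinement, and our damped phase is the cubic Newton method of Nesterov and Polyak (2006). Other borrowed ideas are credited where they are used.

Section 2 states the model and Section 3 builds the summation routines. Section 4 presents DVN and the main result. Section 5 treats messages at the current precision. Section 6 gives examples, and Section 7 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\log$ has base 2. The letters $c,C$ denote positive absolute constants that may change from line to line.

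## 2 Problem Formulation

In round $t=1,2,\dots$, one message crosses each edge of a digraph $\mathcal G_t$. A message is a bit string of a prescribed length $B_t$, and local computation is exact and free. Some limit on length is needed for a lower bound, since one real number can encode all of $f_i$.

**Assumption 1.** Each $f_i$ is twice continuously differentiable. The sum $f$ is $\mu$-strongly convex and has an $L$-Lipschitz Hessian. The nodes know $n,\mu,L$, a starting point $x_0$, and bounds
$$M\ge\|\nabla^2f(x_0)\|,\qquad Q\ge\max\{1,L\|\nabla f(x_0)\|/\mu^2\}.$$

**Assumption 2.** The edges that occur in infinitely many rounds form a strongly connected graph. The nodes have identifiers $1,\dots,n$.

The point $x_0$ is arbitrary, and the $f_i$ need not be convex. The bounds $M$ and $Q$ set the range of a quantizer. With real-valued messages, one exchange of $p+1$ numbers per node would supply them. Put
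$$\kappa=M/\mu+2Q,\qquad \ell=\lceil\log(64n^2p\kappa)\rceil.$$
Let $x^\star$ be the minimizer. We call $x$ *$w$-accurate* if $\|x-x^\star\|\le\epsilon\mu/L$ with $\epsilon=2^{-w}$. Replacing $f$ by $(L^2/\mu^3)f(\mu x/L)$, we assume from now on that $\mu=L=1$.

The lower bounds use the class $\mathcal F$ of instances with convex $f_i$ that satisfy Assumption 1 with $x_0=0$, $Q=2$ and $M=3$. They allow arbitrary measurable algorithms, with shared randomness and advance knowledge of all graphs $\mathcal G_t$.

Let $\alpha(j,t;i)$ be the earliest time at which information held by node $j$ after round $t$ can be at node $i$, with $\alpha(i,t;i)=t$. Define the *sweep times*
$$t_i^0=0,\qquad t_i^{k+1}=\max_j\alpha(j,t_j^k;i).\tag{2}$$
They are finite under Assumption 2, and $t_i^k\ge k$. For a static strongly connected graph with distances $d(i,j)$, define
$$\lambda(\mathcal G)=\max_{m\ge1}\ \max_{i_1,\dots,i_m}\frac1m\sum_{k=1}^md(i_k,i_{k+1}),\qquad i_{m+1}=i_1.$$
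A closed sequence splits into simple cycles, so the maximum is attained. Clearly $(D+1)/2\le\lambda\le D$, and $\lambda=D$ for undirected graphs.

The next lemma is an instance of the cycle-time theorem of max-plus algebra (Baccelli et al., 1992).

**Lemma 1.** *On a static strongly connected graph, $(k-1)\lambda\le t_i^k\le(k+1)\lambda$.*

*Proof.* By (2), $t_i^k$ is the largest total distance of a sequence of $k$ steps that ends at $i$. Closing the sequence with one more step gives the upper bound. For $k\ge1$, take $k-1$ steps around an optimal cycle. Their total distance, averaged over starting points, is $(k-1)\lambda$. Choose the best starting point and append a step to $i$. ∎

## 3 Distributed Finite-time Summation

### 3.1 Exact Sums of Integers

In an *$s$-bit call*, each node supplies an integer in $[0,2^s)$, its *packet*, and every node obtains the exact sum. A packet may depend on the results of earlier calls. We give three implementations. The last one replaces Assumption 2 by the usual condition for linear consensus (see Nedić et al., 2017).

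**Assumption 3.** There are doubly stochastic matrices $P_t$ compatible with $\mathcal G_t$ and a known integer $\tau$ such that $\|P_{t+\tau}\cdots P_{t+1}-\mathbf 1\mathbf 1^{\mathsf T}/n\|\le1/2$ for all $t\ge0$. Each node knows the weights it applies.

**Lemma 2.**

(a) *Under Assumption 2, node $i$ can finish the $k$-th call at time $t_i^k$, with messages of $5ns$ bits and no knowledge of the graphs.*

(b) *On a known static strongly connected graph, a call takes at most $4D$ rounds with messages of $\lceil(s+\lceil\log n\rceil)/D\rceil$ bits.*

(c) *Under Assumption 3, let $u=\lceil\log(n\tau)\rceil$. A call takes at most $6\tau u$ rounds with messages of $7(s+u)$ bits and no identifiers.*

*Proof.* (a) First let each node forward all packets it holds, and create its next packet as soon as it finishes a call. By induction, the finishing times are (2).

A node that holds a packet of some call also holds all packets of earlier calls. Hence a node whose first unfinished call is $k$ holds no packet of a later call. Moreover, all nodes have then finished call $k-2$. It therefore suffices to forward the packets of calls $k-1$ and $k$. The current indices of two nodes differ by at most one, so $k$ can be sent modulo 3. With a presence bit for each packet, this takes $2n(s+1)+2\le5ns$ bits.

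(b) Fix shortest-path trees into and out of one node. Write partial sums with $s+\lceil\log n\rceil$ bits and cut them into $D$ chunks, least significant first. A node at depth $d$ sends chunk $j$ of its subtree's sum in round $j+D-d$ and keeps the carry. The root has the sum after $2D-1$ rounds, and broadcasts it in another $2D-1$.

(c) Write each packet in base $2^u$ and treat the digit positions in parallel. For each position, run $z\leftarrow P_t\tilde z$ for $\tau(3u+3)$ rounds, where $\tilde z$ is $z$ rounded down to a multiple of $2^{-2u-4}$. Values stay in $[0,2^u)$, so each needs $3u+4\le7u$ bits.

Without rounding, each entry would end within $2^{-3u-3}\sqrt n\,2^u\le1/(8n)$ of the average. Since $P_t$ is stochastic, rounding adds at most $\tau(3u+3)2^{-2u-4}\le1/(4n)$. The integer nearest to $nz_i$ is thus the exact sum of the digits. These sums determine the sum of the packets. ∎

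Part (a) is a synchronizer in the sense of Awerbuch (1985). Rounding an approximate average to an exact one is known in anonymous computing (Charron-Bost and Lambein-Monette, 2024). Doing so digit by digit makes the time in (c) independent of the precision.

### 3.2 Sums of Gradients and Hessians

The local terms can be arbitrarily large even when their sum is small. We handle this by modular quantization, as in Lu and De Sa (2020) and Davies et al. (2021).

**Lemma 3.** *Let $z=\sum_iz_i$ be a sum of vectors in $\mathbb R^p$ or of symmetric $p\times p$ matrices. Suppose that $\|z\|\le R$ and $0<\delta\le R$. The nodes can compute a common estimate $\mathrm{Est}(z;R,\delta)$ with error at most $\delta$, using*
$$\lceil\log(4npR/\delta)\rceil+\lceil\log n\rceil$$
*bits per entry. Any collection of such estimates with $b$ bits in total takes $\lceil b/s\rceil$ calls.*

*Proof.* Each node multiplies its entries by $np/\delta$ and rounds them to integers. For matrices it uses the upper triangle. After rescaling, the summed rounding error is at most $\delta/(2p)$ per entry, hence at most $\delta$ in norm.

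Each integer sum has magnitude below $2npR/\delta$. It is therefore determined by its residue modulo $2^\sigma$, where $\sigma=\lceil\log(4npR/\delta)\rceil$. Each node pads its residues with $\lceil\log n\rceil$ leading zeros, concatenates them, and cuts the result into packets. The packet sums give the sum of the concatenated integers, in which no field overflows. ∎

If $R/\delta=8\kappa2^h$ for an integer $h\ge0$, an entry takes at most $h+\ell$ bits.

## 4 The Distributed Variable-precision Newton Method

### 4.1 The Method

All nodes obtain the same estimates, so they compute the same iterates.

**Algorithm 1 (DVN).** Start from $x=x_0$.

1. *Damped phase.* Let $\delta=2^{-23}Q^{-2}$ and repeat the following $\lceil16\sqrt Q\rceil+41$ times. Compute $\hat g=\mathrm{Est}(\nabla f(x);2Q\kappa,\delta)$ and $\hat H=\mathrm{Est}(\nabla^2f(x);\kappa,\delta)$. Replace $x$ by the minimizer over $\|y-x_0\|\le Q$ of
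$$\hat g^{\mathsf T}(y-x)+\tfrac12(y-x)^{\mathsf T}\hat H(y-x)+\tfrac16\|y-x\|^3.$$

2. *Grid step.* Let $a_0\ge8$ be the largest power of two with $4^{p(a_0+\ell)}\le s$. If there is none, set $a_0=8$ and skip this step. Otherwise compute $\mathrm{Est}(\nabla f(y);\kappa,2^{-a_0}/8)$ for all $y\in x+2^{-a_0-\ell}\mathbb Z^p$ with $\|y-x\|\le1/4$. Replace $x$ by the lexicographically first point whose estimate has the smallest norm.

3. *Epochs.* For $a=a_0,2a_0,4a_0,\dots$, let $h$ be the largest power of two not exceeding $\min\{a,\ell+\sqrt{sa}/p\}$. Compute $\hat H=\mathrm{Est}(\nabla^2f(x);\kappa,2^{-h}/8)$. For $j=0,\dots,a/h-1$, set $e=2^{-a-jh}$ and update
$$x\leftarrow x-\hat H^{-1}\mathrm{Est}(\nabla f(x);\kappa e,2^{-h}e/8).$$
The Hessian and the first gradient of an epoch are sent together.

**Lemma 4.** *Under Assumption 1, the iterate is $a$-accurate throughout epoch $a$. Steps 1 and 2 take at most $C\sqrt Q(1+p^2\ell/s)$ calls. Epoch $a$ takes one call if $2p^2(a+\ell)\le s$, and in all cases at most*
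$$C\left(1+p\sqrt{a/s}+pa/s+p^2\ell/s\right)\tag{3}$$
*calls.*

*Proof.* On the ball $\|x-x_0\|\le2Q$ we have $\|\nabla^2f(x)\|\le\kappa$. Since $\|x_0-x^\star\|\le Q$, we also have $\|\nabla f(x)\|\le\kappa\|x-x^\star\|$ there. Together with the error bounds below, this justifies every range used in Algorithm 1.

**Step 1: the damped phase.** Let $F=f(x)-f(x^\star)$, so that $\|x-x^\star\|\le\sqrt{2F}$. On the feasible ball, quantization changes the model by at most $2Q\delta+2Q^2\delta\le2^{-21}$. Taylor's bound gives, for every feasible $y$,
$$f(x^+)\le f(y)+\tfrac13\|y-x\|^3+2^{-20}.$$
Take $y=x+\theta(x^\star-x)$ with $\theta\in[0,1]$. By convexity,
$$F^+\le(1-\theta)F+\theta^3F^{3/2}+2^{-20}.$$
If $F\le r^4$ with $r\ge1$, the choice $\theta=1/(2r)$ yields $F^+\le r^4-r^3/4\le(r-1/16)^4$. Initially $F\le Q^2/2$, so $F\le1$ within $\lceil16\sqrt Q\rceil$ steps.

If $F\le\varphi$ with $2^{-17}\le\varphi\le1$, the choice $\theta=1/2$ yields $F^+\le3\varphi/4$. As $(3/4)^{41}<2^{-17}$, the phase ends with $F\le2^{-17}$, and $x$ is 8-accurate. Each step uses $O(p^2\ell)$ bits.

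**Step 2: the grid step.** The grid has at most $2^{p(a_0+\ell)}$ points. The estimates take at most $p(a_0+\ell)2^{p(a_0+\ell)}\le s$ bits, which is one call. Some grid point lies within $2^{-a_0}/(4\kappa)$ of $x^\star$, and its gradient has norm at most $2^{-a_0}/4$. The selected point thus has gradient norm at most $2^{-a_0}/2$. It is $a_0$-accurate by strong convexity.

**Step 3: accuracy in an epoch.** Let the epoch start at an $a$-accurate point $z$, and suppose $\|x-x^\star\|\le e$ before step $j$. Write $\nabla f(x)=\bar H(x-x^\star)$, where $\bar H$ is the average Hessian on the segment from $x^\star$ to $x$. Then
$$\|\bar H-\nabla^2f(z)\|\le2^{-h}/2.$$
Indeed, for $j=0$ the left side is at most $2^{-a}/2$. For $j\ge1$ it is at most $2\cdot2^{-a}$, and in that case $h\le a/2\le a-4$.

With $\hat g$ the gradient estimate,
$$x^+-x^\star=\hat H^{-1}\left[(\hat H-\bar H)(x-x^\star)+\nabla f(x)-\hat g\right].$$
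Since $\hat H\succeq\frac{15}{16}I$, we get $\|x^+-x^\star\|\le\frac{16}{15}(\frac18+\frac12+\frac18)2^{-h}e\le2^{-h}e$. The epoch therefore ends at a $2a$-accurate point.

**Step 4: cost of an epoch.** The first step sends at most $2p^2$ entries of $h+\ell$ bits, and each later step sends $p$ entries. If $2p^2(a+\ell)\le s$, then $h=a$ and one call suffices. In general the number of calls is at most
$$\frac ah+\frac{2p^2(h+\ell)}s+\frac ah\cdot\frac{p(h+\ell)}s.$$
The choice of $h$ gives $h\le\ell+\sqrt{sa}/p$, $a/h\le2+2p\sqrt{a/s}$ and $\ell a/h\le2\ell+2a$. Substitution proves (3). ∎

### 4.2 The Optimal Number of Rounds

The following two theorems are our main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, $B\ge5n$ and $w\ge\log B$. Run DVN with $s=\lfloor B/(5n)\rfloor$ and the calls of Lemma 2(a). Messages have at most $B$ bits, and every node $i$ holds a $w$-accurate point from time $t_i^K$ on, where*
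$$K\le\log\frac w{\log B}+C\left[(\sqrt Q+\ell)\Big(1+\frac{np^2\ell}B\Big)+p\sqrt{\frac{nw}B}+\frac{npw}B\right].\tag{4}$$

**Theorem 2.** *Fix $p\ge1$, any graph sequence satisfying Assumption 2, a node $i$, and $T\ge1$ with $t_i^K\le T<t_i^{K+1}$. Suppose an algorithm with messages of at most $B$ bits gives node $i$ a $w$-accurate point after round $T$, with probability at least $2/3$ on every instance in $\mathcal F$. Then*
$$K\ge\log\frac w{\log(nBT)}-C.\tag{5}$$

When $B\ge\max\{w,T\}$, the two bounds differ by a constant that depends only on $n,p,Q,M$. Up to that many sweeps, DVN is as fast as an algorithm designed for the given graph sequence, although DVN does not know the sequence.

**Corollary 1.** *Fix a static strongly connected graph $\mathcal G$ and a dimension $p$. Let $T^\star(w,B)$ be the least number of rounds in which $B$-bit messages can give each node a $w$-accurate point with probability at least $2/3$ on $\mathcal F$. Uniformly over $5n\le w\le B\le2^w$,*
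$$T^\star(w,B)=\lambda(\mathcal G)\log\frac w{\log B}+O(1).$$
*DVN attains this bound on every instance satisfying Assumption 1, with an additive constant that also depends on $Q$ and $M$.*

*Proof of Theorem 1.* The choice of $a_0$ implies $\log s<2p(2a_0+\ell)\le2p\ell a_0$. Since $B\le10ns$, we get $\log B\le3p\ell a_0$. The number of epochs with $a<w$ is therefore at most $\log(w/\log B)+C\ell$.

An epoch that needs more than one call has $4p^2a>s$ or $4p^2\ell>s$. For such an epoch, the term 1 in (3) is absorbed by the others. Over $a<w$, the terms $p\sqrt{a/s}$ and $pa/s$ sum to $O(p\sqrt{w/s}+pw/s)$. The term $p^2\ell/s$ exceeds $pa/s$ in at most $\log(p\ell)\le2\ell$ epochs. Adding the cost of Steps 1 and 2 shows that (4) bounds the number of calls. Lemma 2(a) converts calls into time. ∎

*Proof of Theorem 2.*

**Step 1: a chain of silent nodes.** Put $j_{K+1}=i$ and choose maximizers in (2) backwards. This gives nodes $j_0,\dots,j_K$ and times $\theta_k=t_{j_k}^k$ with
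$$\theta_0=0,\qquad\theta_{k+1}=\alpha(j_k,\theta_k;j_{k+1}),\qquad\theta_{K+1}>T.$$
Here $j_K\ne i$, since otherwise $\theta_{K+1}=t_i^K\le T$.

Let $(v,t)$ denote the state of node $v$ after round $t$. It determines the messages of $v$ in round $t+1$. Define
$$S_k=\{(v,t):t\ge\alpha(j_k,\theta_k;v)\},\qquad0\le k\le K,$$
and let $S_{-1}$ contain all states. These sets decrease in $k$, and $(i,T)\notin S_K$. A state outside $S_k$ depends only on states outside $S_k$.

Call $S_{k-1}\setminus S_k$ *phase $k$*. Node $j_k$ has no state in phase $k$, because $(j_k,t)$ belongs to each of $S_{k-1}$ and $S_k$ exactly when $t\ge\theta_k$.

We can now simulate the algorithm on a public blackboard. Process phases $0,\dots,K$ in order, and within each phase process the states with $t<T$ by time, writing down their messages. At most $b=n^2BT$ bits are written, node $j_k$ is silent in phase $k$, and node $i$ can compute its output at the end.

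**Step 2: a hard problem for this schedule.** Take a complete $N$-ary tree of depth $m=K+1$, where $N=64m^2b$. Each internal vertex $\nu$ points to an independent uniformly random child $\pi(\nu)$. Node $j_k$ holds the pointers at depth $k$. Following the pointers from the root leads to a leaf. By Lemma 5 in Appendix A, node $i$ identifies this leaf with probability at most
$$1/N+K\sqrt{b/N}\le1/64+1/8<2/3.\tag{6}$$

**Step 3: encoding the tree in (1).** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $c_\chi\ge1$ bound $|\chi'|$ and $|\chi''|$. Put
$$Z=8c_\chi mN,\qquad\rho_k=Z^{1-2^k},\qquad\text{so that }\rho_{k+1}=\rho_k^2/Z.$$
Give the root the center $0$. If $\nu$ has depth $k$ and center $c_\nu$, give its children the centers $c_\nu+3l\rho_{k+1}$, $l=0,\dots,N-1$. Let $I_\nu=[c_\nu-\rho_k,c_\nu+\rho_k]$. The intervals of the children are disjoint and lie within $3N\rho_{k+1}\le\rho_k/2$ of $c_\nu$. Hence all intervals at a given depth are disjoint.

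For an internal vertex $\nu$ of depth $k$, define
$$\psi_\nu(\xi)=(c_{\pi(\nu)}-c_\nu)\,\chi\big((\xi-c_\nu)/\rho_k\big),$$
and let $\Psi_k$ be the sum of these functions over depth $k$. By disjointness, $|\Psi_k|$, $|\Psi_k'|$ and $|\Psi_k''|$ are at most $3Nc_\chi\rho_{k+1}/\rho_k^2=3/(8m)$. Assign to node $v$ the function
$$f_v(x)=\sum_{0\le k\le K:\ j_k=v}\left(\frac{\|x\|^2}m-2\int_0^{x_1}\Psi_k(\xi)\,d\xi\right).$$
It is convex and depends only on the pointers held by $v$. The sum $f$ satisfies $\frac54I\preceq\nabla^2f\preceq\frac{11}4I$ and $\|\nabla f(0)\|\le\frac34$, and its Hessian is $\frac34$-Lipschitz. The instance is thus in $\mathcal F$.

**Step 4: reading off the leaf.** Let $\nu_0,\dots,\nu_m$ be the pointer path. The center $c_{\nu_m}$ lies in the middle half of $I_{\nu_k}$ for every $k\le K$. Therefore
$$\sum_{k=0}^K\Psi_k(c_{\nu_m})=\sum_{k=0}^K(c_{\nu_{k+1}}-c_{\nu_k})=c_{\nu_m},$$
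which gives $x^\star=(c_{\nu_m},0,\dots,0)$. If $2^{-w}\le\rho_m$, the first coordinate of a $w$-accurate point lies in $I_{\nu_m}$ and identifies the leaf. This contradicts (6). Hence $w<2^{K+1}\log Z$. Since $K\le T$, we have $\log Z\le C\log(nBT)$, and (5) follows. ∎

*Proof of Corollary 1.* For $B\ge w$ the bracket in (4) is $O(1)$, so Lemma 1 gives the upper bound. In particular $T^\star=O(\log w)$, and hence $\log(nBT^\star)=O(\log B)$. Theorem 2 and $T^\star\ge t_i^K\ge(K-1)\lambda$ give the lower bound. ∎

**Remark 1 (Comparison with DAN).** The choice $B=pw$ is the size of one gradient at the target precision. With messages of this size, DVN replaces the coefficient $n-1$ or $n+D-1$ of $\log\log(1/\epsilon)$ by the optimal coefficient $\lambda(\mathcal G)$. Messages of any size polynomial in $w$ save only $O(1)$ further rounds. The damped phase has $O(\sqrt Q)$ steps, against $O(Q)$ for DAN. The grid step serves only to gain the term $-\log\log B$.

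## 5 The Communication-efficient Version

In Theorem 1 the message length is fixed in advance. We now let it follow the accuracy already reached. An $a$-accurate iterate takes about $pa$ bits to store, and we allow messages of that order.

Omit the grid step, put $a_0=8$, and let $s$ vary between epochs. Let $W_t$ be the value of $a$ in round $t$, with $a=8$ during the damped phase.

**Theorem 3.** *Let Assumption 1 hold, and consider either of the following settings.*

(a) *The graph is static, known and strongly connected. Use Lemma 2(b) with $s=Dpa$, and put*
$$\tau_\star=D+\sqrt{pD},\qquad t_0=C\sqrt Q(D+p\ell).$$
*Messages in round $t$ then have at most $pW_t+\lceil\log n\rceil$ bits.*

(b) *The nodes are anonymous and Assumption 3 holds. Use Lemma 2(c) with $s=pa$, and put*
$$\tau_\star=\tau u\sqrt p,\qquad t_0=C\sqrt Q\,\tau up\ell.$$
*Messages in round $t$ then have at most $7(pW_t+u)$ bits.*

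*In both settings, the common iterate $x_t$ after round $t\ge t_0$ satisfies*
$$\|x_t-x^\star\|\le\frac\mu L2^{-W_t},\qquad W_t\ge2^{c(t-t_0)/\tau_\star}.$$

*Proof.* The message lengths follow from Lemma 2. The proof of Lemma 4 treats each epoch separately, so it allows $s$ to vary. By (3), epoch $a$ lasts $O(D+\sqrt{pD}+p\ell/a)$ rounds in setting (a), and $O(\tau u(\sqrt p+p\ell/a))$ rounds in setting (b).

The terms containing $1/a$ form a geometric series. Together with the damped phase, they contribute at most $t_0$. Thus the first $j$ epochs end by round $t_0+Cj\tau_\star$, and the iterate is then $(8\cdot2^j)$-accurate. ∎

The rate in setting (a) is optimal on every network of bounded degree.

**Theorem 4.** *Let the graph be static and strongly connected, with out-degrees at most $\Delta$, and let $\gamma\ge1$. Consider any algorithm and any nondecreasing sequence $W_t\ge1$. Suppose that, for all large $t$, $B_t\le\gamma pW_t$ and each node is $W_t$-accurate after round $t$ with probability at least $2/3$ on every instance in $\mathcal F$. Then*
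$$\limsup_{t\to\infty}\frac{\ln W_t}t\le\frac{C\sqrt{\gamma\Delta}}{D+\sqrt{pD}}.$$

*Proof.* Call the left side $\omega$. Theorem 2 and Lemma 1 give $W_t\le C2^{t/\lambda}\log(n\gamma pW_tt)$ for large $t$. Hence $\omega\le2/D$.

Let $U_r=W_{rD}$ and $\theta=C_1\gamma\Delta D/p$, with $C_1\ge1$ a large absolute constant. Suppose that $\theta\le1/16$, which forces $p\ge2$. Lemma 7 in Appendix B gives
$$U_r\le\theta\sum_{j\le r}(r-j+1)U_j+O(r\ln(pr)),$$
where the last term also absorbs the finitely many early rounds. Put $q=1+4\sqrt\theta\le2$. Then
$$\theta\sum_{k\ge0}(k+1)q^{-k}=\frac{\theta q^2}{(q-1)^2}\le\frac14.$$
So $Y_r=\max_{j\le r}U_jq^{-j}$ satisfies $Y_r\le Y_r/4+O(1)$ and is bounded. Consequently $\omega\le4\sqrt\theta/D$.

If $\theta>1/16$, then $2/D\le8\sqrt\theta/D$. In both cases $\omega\le\min\{2,8\sqrt\theta\}/D$, which proves the claim. ∎

**Remark 2 (Comparison with DAN-LA).** Theorem 3 replaces a qualitative superlinear rate by an explicit doubly exponential one. On a fixed static network its $R$-order per round is $1+\Omega(1/\sqrt p)$. The low-rank updates of Kumada et al. (2026) have guaranteed order $1+(1+o(1))\ln p/p$. The gain comes from fitting many short Hessian entries into the space of one accurate number. Setting (b) answers the question of Zhang et al. (2020) about iterative consensus for doubly stochastic weights and known $n$.

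## 6 Examples

Table 2 compares the optimal coefficient of $\log\log(1/\epsilon)$ with the one guaranteed for DAN.

**Table 2.** Rounds per squaring of the error.

| Network | DAN | Optimal value $\lambda(\mathcal G)$ |
|---|---|---|
| Path | $n-1$ | $n-1$ |
| Square grid | $n-1$ | $2(\sqrt n-1)$ |
| Hypercube | $n-1$ | $\log n$ |
| Directed ring | $2n-2$ | $n-1$ |
| Directed path with all backward edges | $2n-2$ | $n/2$ |

The first three graphs are undirected, so $\lambda=D$. On the ring, visiting the nodes in reverse order costs $n-1$ at every step.

In the last graph, consider a closed sequence with $k$ forward and $l$ backward steps. Its total distance is at most $(n-1)\min\{k,l\}+l\le n(k+l)/2$, with equality for the sequence $1,n$. The last two graphs have the same size and diameter, yet their optimal round counts differ by a factor close to two.

## 7 Conclusion

We have determined the round complexity of (1) at high accuracy up to an additive constant, on every strongly connected digraph. The corresponding bounds in sweeps hold for each time-varying network. For messages of $O(p)$ numbers at the current precision, we have found the optimal time to square the error up to a constant factor on networks of bounded degree.

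The results concern communication with exact local computation, and we report no numerical experiments. The additive term in (4) is not optimized in $n$, $p$ or $Q$, and it can dominate at moderate accuracy. We do not know the optimal rate under Assumption 3.

## Appendix A. Technical Lemma

We use the round elimination method of Miltersen et al. (1998), in the information-theoretic form of Klauck et al. (2001).

**Lemma 5.** *Consider the random pointers in Step 2 of the proof of Theorem 2. A blackboard protocol has phases $0,\dots,K$ of at most $b$ bits each, and the holder $j_k$ of depth $k$ is silent in phase $k$. Afterwards a node other than $j_K$ guesses the leaf. It is correct with probability at most $1/N+K\sqrt{b/N}$.*

*Proof.* By averaging, we may take the protocol to be deterministic. We use induction on $K$. If $K=0$, the root pointer is independent of everything the guessing node knows, and the probability is at most $1/N$.

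Let $K\ge1$. Let $J$ be the root pointer and $X=(X_1,\dots,X_N)$ the pointers in the $N$ subtrees. Since $j_0$ is silent, the transcript $\Pi$ of phase 0 is a function of $X$. The $X_j$ are independent, so $\sum_jI(X_j;\Pi)\le b$ bits. By Pinsker's and Jensen's inequalities, the law of $(J,\Pi,X_J)$ is within total variation distance $\sqrt{b/N}$ of the law of $(J,\Pi,Y)$, where $Y$ is an independent random subtree.

We build a protocol for the input $Y$. The nodes draw $(J,\Pi)$ publicly. Each node sets its share of $X_J$ equal to its share of $Y$. It then privately draws the rest of its share of $X$, conditionally on that part and on $\Pi$, or arbitrarily if the condition has probability zero. The nodes run phases $1,\dots,K$.

The inputs that produce a given transcript form a product set across nodes. Thus the shares of different nodes are independent given $\Pi$. If $(J,\Pi,Y)$ had the law of $(J,\Pi,X_J)$, the sampling would therefore reproduce the original experiment exactly. The success probability drops by at most $\sqrt{b/N}$, and the induction hypothesis applies to the new protocol. ∎

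## Appendix B. Lemmas for Theorem 4

Write $\mathsf h$ for differential entropy in nats. We use Gibbs' inequality $\mathsf h(X)\le-\mathbb E\ln q(X)$ for a probability density $q$, also in its conditional form.

Let $m=\lfloor p/2\rfloor\ge1$, and let $\mathcal A$ be the box of $m\times m$ matrices whose entries differ from those of $I$ by at most $1/(8m)$. For $A,A'\in\mathcal A$ put
$$x=(A+A')^{-1}e_1,\qquad y=Ax=e_1-A'x.$$
Since $\|A+A'-2I\|\le1/4$, we have $\|x\|\le4/7$ and $\|x-e_1/2\|\le1/14$. In particular $x_1\ge3/7$.

**Lemma 6.** *Let $A,A'$ be independent and uniform on subsets of $\mathcal A$ of positive measure. For $0<\eta<1$,*
$$-\mathsf h(x|A')\le\frac{-\mathsf h(x|A)+m\ln(8m/\eta)}{1-\eta}-\frac{\mathsf h(A)}m+m.$$

*Proof.*

**Step 1: an upper bound on $\mathsf h(x,y)$.** Let $R,R'$ be $A,A'$ without their first columns. With $A,R'$ fixed, the map from the first column of $A'$ to $x$ is injective, with absolute Jacobian $x_1^m/\det(A+A')$. With $x,R$ fixed, the map from the first column of $A$ to $y$ has Jacobian $x_1^m$. Hence
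$$\mathsf h(x,y,R,R')=\mathsf h(A)+\mathsf h(A')+2m\mathbb E\ln x_1-\mathbb E\ln\det(A+A').$$
This entropy is finite and the variables are bounded, so all marginal entropies are finite. Likewise $\mathsf h(x,y,R)=\mathsf h(x,A)+m\mathbb E\ln x_1$, and the same holds with primes. Submodularity of entropy and $\det(A+A')\le(9/4)^m$ give
$$\mathsf h(x,y)\le\mathsf h(x|A)+\mathsf h(x|A')+m.\tag{7}$$

**Step 2: a lower bound on $\mathsf h(x,y)$.** Let $x^{(0)},\dots,x^{(m)}$ be conditionally independent copies of $x$ given $A$. Put $V=[x^{(1)},\dots,x^{(m)}]$ and $\Lambda=-\mathbb E\ln|\det V|$. Note that $|\det V|\le1$.

To see that $\Lambda$ is finite, choose a unit vector $u_j$ orthogonal to $x^{(1)},\dots,x^{(j-1)}$, as a measurable function of them. Gibbs' inequality for the density proportional to $|u_j^{\mathsf T}x|^{-1/2}$ on the unit ball gives $\mathbb E\ln|u_j^{\mathsf T}x^{(j)}|>-\infty$. Moreover $|\det V|\ge\prod_j|u_j^{\mathsf T}x^{(j)}|$.

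The map $A\mapsto AV$ has absolute Jacobian $|\det V|^m$. By subadditivity,
$$m\,\mathsf h(x,y)\ge\mathsf h(V,AV)=\mathsf h(A)+m\,\mathsf h(x|A)-m\Lambda.$$
Together with (7), this yields
$$-\mathsf h(x|A')\le\Lambda-\mathsf h(A)/m+m.\tag{8}$$

**Step 3: a bound on $\Lambda$.** This step is an entropy analogue of random determinant inequalities such as those of Gressman (2011). Let $\xi=V^{-1}x^{(0)}$. By Cramer's rule, each $\xi_j$ is a ratio of two identically distributed determinants. Thus $\mathbb E\ln|\xi_j|=0$ and $\mathbb E\big|\ln|\xi_j|\big|\le2\Lambda$. Gibbs' inequality for the density
$$q(t)=\frac\eta{8m|t|}\exp\Big(-\frac\eta{2m}\big|\ln|t|\big|\Big)$$
gives $\mathsf h(\xi_j)\le\ln(8m/\eta)+\eta\Lambda/m$. Therefore
$$\mathsf h(x|A)=\mathsf h(\xi|A,V)-\Lambda\le m\ln(8m/\eta)-(1-\eta)\Lambda.$$
Substitution in (8) completes the proof. ∎

**Lemma 7.** *Let $p\ge2$ and let the graph be static with diameter $D$. Suppose each node sends at most $b_j$ bits in total during block $j$, which consists of rounds $(j-1)D+1,\dots,jD$. If each node is $w$-accurate after $r$ blocks with probability at least $2/3$ on $\mathcal F$, then*
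$$w\le C\Big(p^{-2}\sum_{j\le r}(r-j+1)b_j+r\ln(pr)\Big).$$

*Proof.* Choose nodes $v,v'$ with $d(v,v')=D$. In variables $(\xi,\zeta)\in\mathbb R^{2m}$, give them
$$f_v=\tfrac12\|\zeta-A\xi\|^2,\qquad f_{v'}=\tfrac12\|\zeta+A'\xi-e_1\|^2.$$
All other functions are zero. If $p$ is odd, add half the square of the remaining coordinate to $f_v$. The matrix $\begin{bmatrix}-A&I\\A'&I\end{bmatrix}$ is within $\sqrt2/8$ of $\sqrt2$ times an orthogonal matrix. Hence $I\preceq\nabla^2f\preceq3I$. Also $\|\nabla f(0)\|\le2$, so the instance is in $\mathcal F$. Its minimizer has $(\xi,\zeta)=(x,y)$.

Draw $A,A'$ independently and uniformly from $\mathcal A$. Fix the coins so that $v$ succeeds with probability at least $2/3$.

The messages of $v'$ in block $j$ are determined by $A'$ and the messages of $v$ in earlier blocks. Those of $v$ in block $j$ are determined by $A$ and the messages of $v'$ up to block $j$. We thus have a two-party protocol with $2r$ alternating messages. Let $\Pi_k$ be its first $k$ messages and $L_k$ their total length. Given $\Pi_k$, the matrices are independent and uniform on subsets of $\mathcal A$, and
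$$\mathsf h(A|\Pi_k),\ \mathsf h(A'|\Pi_k)\ge-m^2\ln(4m)-L_k.$$

Define $d_k=\max\{0,-\mathsf h(x|A,\Pi_k),-\mathsf h(x|A',\Pi_k)\}$. The first Jacobian in Lemma 6 gives $\mathsf h(x|A)\ge\mathsf h(x|A,R')\ge-m\ln(21m)$. By symmetry, $d_0\le m\ln(21m)$.

A message does not change the conditional entropy of $x$ for its sender. For the receiver, apply Lemma 6 conditionally on $\Pi_k$, with $\eta=1/(4r)$ and the sender's matrix in the role of $A$. Averaging gives
$$d_k\le(1-\eta)^{-1}\big(d_{k-1}+L_k/m+Cm\ln(pr)\big).$$
Since $(1-\eta)^{-2r}\le2$ and $\sum_{k\le2r}L_k\le4\sum_{j\le r}(r-j+1)b_j$,
$$d_{2r}\le\frac8m\sum_{j\le r}(r-j+1)b_j+Crm\ln(pr).\tag{9}$$

The estimate of $x$ at node $v$ is a function of $(A,\Pi_{2r})$. Apply Gibbs' inequality to the equal mixture of two uniform densities: one on $[-1,1]^m$, and one on the cube of half-side $2^{-w}$ around the estimate. This gives
$$-d_{2r}\le\mathsf h(x|A,\Pi_{2r})\le\big(m+1-\tfrac23mw\big)\ln2.$$
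Combining this with (9) and $m\ge p/3$ proves the lemma. ∎
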